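\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Large deviations of the outlier count]{Large deviations of the outlier count in unitarily invariant models with increasingly many spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

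\begin{abstract}
We consider $A_N+U_NB_NU_N^*$, where $U_N$ is Haar distributed on $\mathrm U(N)$ and the eigenvalue distributions of $A_N$ and $B_N$ converge to compactly supported measures that are not point masses. At a point $x$ outside the limiting spectrum, the subordination functions predict the number of eigenvalues above $x$. We find the exponential order of the probability that the prediction is wrong by at least $j$ in a given direction, for $1\le j=o(N)$ and for all but countably many $x$, including those in interior gaps. The rate is an explicit sum of $j$ terms that pairs the spikes of the two matrices in opposite orders. We assume that the deviation is allowed, with a margin, by inequalities of Weyl type. For the lower bound we also assume that only $O(j)$ outliers are predicted near $x$. The same formula holds for products of nonnegative matrices and of unitary matrices. As a by-product we locate the outliers of the sum for arbitrary spikes, which answers two questions of Thompson for such measures.
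\end{abstract}
\maketitle

\section{Introduction}

The inequalities of Weyl and Horn tell us which spectra are possible for a sum of two Hermitian matrices. When one summand is rotated at random, we can also ask how likely each possibility is. Let $X_N=A_N+U_NB_NU_N^*$, where $U_N$ is a Haar unitary matrix and the empirical eigenvalue distributions $\mu_{A_N},\mu_{B_N}$ converge to compactly supported measures $\mu,\nu$. By the work of Voiculescu \cite{Voi} and Speicher \cite{Spe}, $\mu_{X_N}$ converges to $\mu\boxplus\nu$. Collins and Male \cite{CM} showed that if $A_N$ and $B_N$ have no \textit{spikes}, that is, no eigenvalues away from $\supp(\mu)$ and $\supp(\nu)$, then $X_N$ has no \textit{outliers} away from $K=\supp(\mu\boxplus\nu)$.

Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} treated finitely many spikes. The outliers are then the preimages of the spikes under the subordination functions $\omega_1,\omega_2$, which are tied to the Cauchy transform $G=G_{\mu\boxplus\nu}$ by
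\begin{equation}\label{sub}
G(z)=G_\mu(\omega_1(z))=G_\nu(\omega_2(z))=\frac1{\omega_1(z)+\omega_2(z)-z}.
\end{equation}
Huang \cite{Hua} studied perturbations of rank $o(N)$. Thompson \cite{Tho} allowed both matrices to have $o(N)$ spikes accumulating to the supports, and asked what happens if the spikes accumulate elsewhere or do not converge.

These results predict the exact number of eigenvalues on each side of a point $x\notin K$, a phenomenon that Bai and Silverstein \cite{BS} called exact separation. Our problem is to find the probability that the prediction fails by $j$ eigenvalues. With increasingly many spikes it is natural to let $j$ grow too, so the problem involves every speed between $N$ and $N^2$.

The large deviation results that we know of concern the ends of the spectrum. The closest is due to Guionnet and Ma\"ida \cite{GM}, who treat the largest eigenvalue of $X_N$ to the right of its typical position. Mergny and Potters \cite{MP} give formulas of that kind for sums and products. Finite rank deformations are studied in \cite{BGM}. For Gaussian models, Boursier and Guionnet \cite{BG} obtain both tails of one extreme outlier, Husson and Ko \cite{HK} consider $o(N)$ extreme eigenvalues, and Guionnet, Husson and Reker \cite{GHR} treat the largest eigenvalue of a polynomial. The usual tool is a tilt by a spherical integral, which does not detect an eigenvalue in an interior gap.

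Suppose that neither $\mu$ nor $\nu$ is a point mass. For all but countably many $x\notin K$ and for $1\le j=o(N)$, we prove that
\[
\log\PP(\text{at least $j$ more eigenvalues above $x$ than predicted})=-N\sum_{i=1}^jc(a_i,b_{j+1-i})+o(Nj),
\]
together with a mirror formula for $j$ fewer eigenvalues. Here $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ come from the eigenvalues of $A_N$ and $B_N$ by M\"obius maps, and $c$ is the supremum of an explicit function of two real variables. The event is impossible if some product $a_ib_{j+1-i}$ is less than $1$, and we assume that these products stay above $1$ by a margin. The lower bound also assumes that only $O(j)$ outliers are predicted near $x$. The formula holds for each of the three models of \cite{BBCF,Tho}:
\begin{enumerate}[\indent $-$]
\item the sum $A_N+U_NB_NU_N^*$ of Hermitian matrices;
\item the product $A_N^{1/2}U_NB_NU_N^*A_N^{1/2}$ of nonnegative matrices, for $x>0$;
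\item the product $A_NU_NB_NU_N^*$ of unitary matrices, when $\mu,\nu$ have nonzero first moments.
\end{enumerate}

We first reduce all three models to one, using a centering of resolvents that goes back to Haagerup \cite{Haa}. We then eliminate the eigenvectors of one matrix by Schur complements, which makes the eigenvalues of the other move as interlacing particles. For the upper bound we detach these particles from the system one at a time. For the lower bound we eliminate spikes from the two matrices in turn, following the fixed point iteration of Belinschi and Bercovici \cite{BB}. A different recursion on the dimension was used for large deviations in \cite{BG}.

\section{Statement of Main Results}

Throughout this section we assume the following.
\begin{enumerate}[\indent $-$]
\item $\mu$ and $\nu$ are compactly supported probability measures on $\R$, and neither is a point mass.
\item $A_N$ and $B_N$ are deterministic Hermitian $N\times N$ matrices with $\mu_{A_N}\to\mu$ and $\mu_{B_N}\to\nu$ weakly.
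\item $U_N$ is Haar distributed on $\mathrm U(N)$, and $X_N=A_N+U_NB_NU_N^*$.
\end{enumerate}
The index $N$ may run through any infinite set of integers. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a Hermitian matrix, and $n_+,n_-$ for the numbers of positive and negative ones.

By \cite[Lemma 3.1]{BBCF}, $\omega_1$ and $\omega_2$ continue meromorphically across $\R\setminus K$. Their values there lie in $\R\cup\{\infty\}$, outside $\supp(\mu)$ and $\supp(\nu)$ respectively, and they have positive derivatives away from their poles. By \eqref{sub}, both are finite where $G\neq0$, and exactly one is infinite where $G=0$. A \textit{predicted outlier} is a point $x\notin K$ such that $\omega_1(x)$ is an eigenvalue of $A_N$ or $\omega_2(x)$ is an eigenvalue of $B_N$, counted with the total multiplicity. We call $x\in\R\setminus K$ \textit{regular} if it is not a predicted outlier for any $N$. Only countably many points of $\R\setminus K$ are not regular.

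For comparison, we recall the main theorem of \cite{GM}. It is not used below.

\begin{theorem}
Suppose that $\|A_N\|$ and $\|B_N\|$ are bounded, that $\lambda_1(A_N)\to\theta$ and $\lambda_1(B_N)\to\tau$, and that $G(\max K)\le\min(G_\mu(\theta),G_\nu(\tau))$. Then $\lambda_1(X_N)$ satisfies a large deviation principle at speed $N$.
\end{theorem}

Fix $x\in\R\setminus K$ and write $\omega_k=\omega_k(x)$. If $G(x)\ne0$, set
\[
n_N(x)=n_+(A_N-\omega_1)+n_+(B_N-\omega_2)-N1_{G(x)<0},\qquad
\phi_k(y)=\frac1{|G(x)|}\Big(\frac1{\omega_k-y}-G(x)\Big).
\]
If $G(x)=0$, exchange the two matrices if necessary so that $\omega_2=\infty$, and set
\[
n_N(x)=n_+(A_N-\omega_1),\qquad \phi_1(y)=\frac1{\omega_1-y},\qquad\phi_2(y)=y+\omega_1-x.
\]
On each component of $\R\setminus K$, the function $n_N$ drops at each predicted outlier by its multiplicity and is otherwise constant. It is the predicted number of eigenvalues above $x$, and the error of the prediction is
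\[
D_N(x)=\card\{i:\lambda_i(X_N)>x\}-n_N(x).
\]
For regular $x$, let $\alpha_N=\phi_1(A_N)$ and $\beta_N=\phi_2(B_N)$. Let $\rho_1,\rho_2$ be the images of $\mu,\nu$ under $\phi_1,\phi_2$. They are compactly supported, and $\mu_{\alpha_N}\to\rho_1$, $\mu_{\beta_N}\to\rho_2$. For Hermitian $n\times n$ matrices $\alpha,\beta$ define
\[
M(\alpha,\beta)=\begin{bmatrix}\alpha&I\\I&\beta\end{bmatrix},\qquad\ind(\alpha,\beta)=n_+(M(\alpha,\beta))-n.
\]
We often use the fact that the inertia of a Hermitian matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement.

\begin{prop}\label{normal}
Let $x$ be regular. Then $\rho_1$ and $\rho_2$ have mean zero, their variances satisfy $0<v_1v_2<1$, and $D_N(x)=\ind(\alpha_N,U_N\beta_NU_N^*)$.
\end{prop}

\begin{proof}
The variances are positive because $\mu,\nu$ are not point masses. Write $A=A_N$ and $B=U_NB_NU_N^*$.

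Suppose that $G(x)\ne0$. The means vanish by \eqref{sub}, and $v_1=(1/G_\mu)'(\omega_1)-1$, $v_2=(1/G_\nu)'(\omega_2)-1$. Differentiating \eqref{sub} gives $v_1\omega_1'=\omega_2'-1$ and $v_2\omega_2'=\omega_1'-1$. Hence $\omega_k'>1$ and $v_1v_2=(1-1/\omega_1')(1-1/\omega_2')<1$. Now consider
\[
\begin{bmatrix}(\omega_1-A)^{-1}&0&I\\0&(\omega_2-B)^{-1}&I\\I&I&G(x)^{-1}I\end{bmatrix}.
\]
The Schur complement of the first two blocks is $A+B-x$. That of the last block is congruent to $M(\phi_1(A),\phi_2(B))$. Counting positive eigenvalues in both ways gives the formula for $D_N(x)$.

Suppose that $\omega_2=\infty$. Expanding $1/G_\nu$ at infinity in \eqref{sub} gives, near $x$,
\[
\omega_1(z)=z-\int y\,d\nu(y)-v_2G(z)+O(G(z)^2).
\]
Together with $G_\mu(\omega_1)=0$, this shows that the means vanish. Since $G'(x)=-v_1\omega_1'$, it also gives $v_1v_2=1-1/\omega_1'<1$. Finally, the Schur complement of the first block of $M(\phi_1(A),\phi_2(B))$ is $A+B-x$.
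\end{proof}

Let $r_k=\max\supp(\rho_k)>0$ and define
\begin{equation}\label{Phi}
\Phi(s,t)=\int\log(1-sy)\,d\rho_1(y)+\int\log(1-ty)\,d\rho_2(y)-\log(1-st).
\end{equation}
For $a\ge r_1$ and $b\ge r_2$ with $ab>1$, put
\[
c(a,b)=\sup\{\Phi(s,t):0\le s<1/a,\ 0\le t<1/b\}.
\]
Lemma \ref{shape} shows that $0<c(a,b)<\infty$. We can now state the result for the additive model.

\begin{theorem}\label{main}
Let $x$ be regular, and let $j=j_N$ be positive integers with $j/N\to0$. Set
\[
a_i=\max(\lambda_i(\alpha_N),r_1),\qquad b_i=\max(\lambda_i(\beta_N),r_2).
\]
\begin{enumerate}[$1$.]
\item If $a_ib_{j+1-i}<1$ for some $i\le j$, then the event $\{D_N(x)\ge j\}$ is empty.
\item If $\liminf_N\min_{i\le j}a_ib_{j+1-i}>1$, then
\begin{equation}\label{rate}
\log\PP(D_N(x)\ge j)\le-N\sum_{i=1}^jc(a_i,b_{j+1-i})+o(Nj).
\end{equation}
\item If in addition, for some constant $\Lambda$, only $O(j)$ eigenvalues of $\alpha_N$ and $\beta_N$ are smaller than $-\Lambda$, then equality holds in \eqref{rate}.
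\item The same three statements hold for the event $\{D_N(x)\le-j\}$, with $\phi_1,\phi_2$ replaced by $-\phi_1,-\phi_2$ in the definitions of $\alpha_N,\beta_N,\rho_1,\rho_2$.
\end{enumerate}
\end{theorem}

The hypothesis of part 3 holds, for both tails, if a fixed neighborhood of $x$ contains $O(j)$ predicted outliers. This is so when $x$ stays away from the predicted outliers, however many there are. It is also so when there are $O(j)$ spikes, wherever they are. The event $\lambda_i(X_N)>x$ is the event $D_N(x)\ge i-n_N(x)$, so the theorem also describes the two tails of individual outliers.

The next corollary treats spikes that fill out a density of their own.

\begin{cor}\label{meso}
Let $k=k_N\to\infty$ with $k/N\to0$. Suppose that $A_N$ has $k$ eigenvalues whose empirical distribution converges to a probability measure $\mu'$, and that its other eigenvalues converge uniformly to $\supp(\mu)$. Suppose the same of $B_N$, with $\nu'$ and $\nu$. Let $x$ be regular with $\mu'(\{\omega_1\})=\nu'(\{\omega_2\})=0$, and put
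\[
a(u)=\inf\{a\ge r_1:\mu'(\phi_1>a)\le u\},\qquad b(u)=\inf\{b\ge r_2:\nu'(\phi_2>b)\le u\}.
\]
If $y>0$ and $\inf_{0\le u\le y}a(u)b(y-u)>1$, then
\[
\lim_{N\to\infty}\frac1{Nk}\log\PP(D_N(x)\ge yk)=-\int_0^yc(a(u),b(y-u))\,du.
\]
\end{cor}

Our last statement makes no assumption on the spikes. It says that the outliers follow the predicted outliers, and so answers both questions at the end of \cite{Tho} when neither measure is a point mass.

\begin{cor}\label{lln}
If $\eps>0$ and $[x-\eps,x+\eps]\cap K=\emptyset$, then there is $\kappa>0$ such that, for large $N$,
\[
n_N(x+\eps)\le\card\{i:\lambda_i(X_N)>x\}\le n_N(x-\eps)
\]
with probability at least $1-e^{-\kappa N}$.
\end{cor}

\section{Preliminary Results}

In this section and the next, $\rho_1,\rho_2$ are any compactly supported probability measures with mean zero and $0<v_1v_2<1$. Sequences $\alpha=\alpha_N$ and $\beta=\beta_N$ of Hermitian matrices of size $n=N-o(N)$ are \textit{admissible} if $\mu_\alpha\to\rho_1$ and $\mu_\beta\to\rho_2$. We write $\I(\alpha,\beta)=\ind(\alpha,U\beta U^*)$, where $U$ is Haar distributed on $\mathrm U(n)$. Scalars stand for multiples of the identity, and $\tr$ is the normalized trace.

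Our estimates are proved for arbitrary sequences. They are therefore uniform over any family that satisfies their hypotheses uniformly, as one sees by choosing a nearly worst member of the family for each $N$.

\begin{lemma}\label{index}
Let $\alpha$ be a Hermitian $n\times n$ matrix, let $b\in\R$, and let $\Pi$ be the projection onto a subspace $E$ of dimension $m$.
\begin{enumerate}[$1$.]
\item The index is nondecreasing in each argument, and a perturbation of rank $r$ changes it by at most $r$. The function $s\mapsto\ind(\alpha,s)$ is a left continuous step function. It vanishes at $0$ and jumps at each zero of $\det(I-s\alpha)$ by the multiplicity. In particular, it equals $\card\{i:\lambda_i(\alpha)>1/s\}$ for $s>0$.
\item Write $\alpha$ in blocks along $E\oplus E^\perp$. Suppose that $I-b\alpha_{11}$ is invertible, and put $\alpha'=\alpha_{22}+b\alpha_{21}(I-b\alpha_{11})^{-1}\alpha_{12}$. For every Hermitian $\beta'$ on $E^\perp$,
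\begin{align*}
\ind(\alpha,b\oplus\beta')&=\ind(\alpha_{11},b)+\ind(\alpha',\beta'),\\
\det(I-\alpha(b\oplus\beta'))&=\det(I-b\alpha_{11})\det(I-\alpha'\beta').
\end{align*}
\item Suppose that $I-s\alpha$ is invertible, and let $R(s)$ be the compression of $(I-b\alpha)(I-s\alpha)^{-1}$ to $E$. Then $\ind(\alpha,s+(b-s)\Pi)-\ind(\alpha,s)$ equals $n_-(R(s))$ if $s<b$, and equals $n_+(R(s))-m$ if $s>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from the min-max principle and by diagonalizing $\alpha$. For part 2, the Schur complement of $M(\alpha_{11},b)$ in $M(\alpha,b\oplus\beta')$ is $M(\alpha',\beta')$.

For part 3, let $M=M(\alpha,s)$ and let $W$ embed $E$ in the second summand of $\C^n\oplus\C^n$. The lower right block of $M^{-1}$ is $-\alpha(I-s\alpha)^{-1}$. Hence the two Schur complements in
\[
\begin{bmatrix}M&W\\W^*&-(b-s)^{-1}\end{bmatrix}
\]
are $M+(b-s)WW^*$ and $-(b-s)^{-1}R(s)$. Comparing inertias gives the result.
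\end{proof}

By part 1, raising eigenvalues of $\alpha$ or $\beta$ can only increase $\PP(\I(\alpha,\beta)\ge j)$.

We now eliminate one vector at a time. Let $u_1,u_2,\dots$ be the columns of a Haar unitary matrix, and let $b_1,b_2,\dots$ be real numbers. Define
\begin{equation}\label{chain}
\gamma_l(s)=s+\sum_{k\le l}(b_k-s)u_ku_k^*,\qquad P_l(s)=\det(I-\alpha\gamma_l(s)),\qquad H_l(s)=\ind(\alpha,\gamma_l(s)).
\end{equation}
Call $\alpha$ \textit{generic} if its eigenvalues are distinct and nonzero and $I-b_1\alpha$ is invertible. Let $\Delta$ denote the absolute value of the Vandermonde determinant.

\begin{lemma}\label{markov}
Let $\alpha$ be generic, let $d=n-l\ge2$, and put $b=b_{l+1}$. The following hold almost surely.
\begin{enumerate}[$1$.]
\item Applying Lemma \ref{index}$(2)$ to $u_1,\dots,u_l$ in turn gives a Hermitian matrix $\alpha_{(l)}$ such that $P_l(s)=P_l(0)\det(I-s\alpha_{(l)})$ and $H_l(s)=H_l(0)+\ind(\alpha_{(l)},s)$. The polynomial $P_l$ has $d$ simple real zeros, none equal to $b$.
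\item We have $P_{l+1}(b)=P_l(b)$ and $H_{l+1}(b)=H_l(b)$. The difference $H_{l+1}(s)-H_l(s)$ lies in $\{0,1\}$ for $s<b$, and in $\{0,-1\}$ for $s>b$.
\item Let $\mathbf w\in\R^d$ and $\mathbf w'\in\R^{d-1}$ be the ordered zeros of $P_l$ and $P_{l+1}$ in the coordinate $w=1/(s-b)$. Given $u_1,\dots,u_l$, the vector $\mathbf w'$ has density $(d-1)!\,\Delta(\mathbf w')/\Delta(\mathbf w)$ on the set of vectors that interlace $\mathbf w$.
\end{enumerate}
In particular, $(P_l,H_l)$ is a Markov chain.
\end{lemma}

\begin{proof}
Part 2 follows from Lemma \ref{index}(1). Assume part 1 for $l$, and let $y_k$ be the eigenvalues of $\alpha_{(l)}$. The squared moduli $\xi_k$ of the coordinates of $u_{l+1}$ in an eigenbasis are uniformly distributed on the simplex. By the rank one determinant formula,
\begin{equation}\label{secular}
\frac{P_{l+1}(s)}{P_l(s)}=\sum_k\xi_k\frac{1-by_k}{1-sy_k}=w\sum_k\frac{\xi_k}{w-w_k},\qquad w_k=\frac{y_k}{1-by_k}.
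\end{equation}
The zeros of the last sum have the density in part 3, by the Dixon--Anderson formula \cite{And,Bar}. Since they have a density, part 1 holds almost surely for $l+1$.
\end{proof}

Next we study $\Phi$. Put $S_\infty=1/r_1$ and $T_\infty=1/r_2$. Denote the two integrals in \eqref{Phi} by $\ell_1(s)$ and $\ell_2(t)$. They extend continuously to $[0,S_\infty]$ and $[0,T_\infty]$, with values in $[-\infty,0]$. For $S\in[0,S_\infty]$ and $T\in[0,T_\infty]$ with $ST<1$, let $C(S,T)$ be the maximum of $\Phi$ on $[0,S]\times[0,T]$. Thus $c(a,b)=C(1/a,1/b)$. Define
\[
h_k(s)=\int\frac{y\,d\rho_k(y)}{1-sy}\Big/\int\frac{d\rho_k(y)}{1-sy},\qquad\Psi_T(s)=\max_{0\le t\le T}\Phi(s,t).
\]
A computation gives
\begin{equation}\label{dPhi}
\partial_s\Phi(s,t)=\frac t{1-st}-\frac{h_1(s)}{1-sh_1(s)}.
\end{equation}
This expression, which we also use at $t=T_\infty$, increases with $t$ and has the sign of $t-h_1(s)$. Likewise $\partial_t\Phi$ has the sign of $s-h_2(t)$.

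\begin{lemma}\label{shape}
\begin{enumerate}[$1$.]
\item Each $h_k$ extends to a continuous, strictly increasing map of $[0,1/r_k]$ into $[0,r_k]$, with $h_k(0)=0$. We set $h_k^{-1}(y)=1/r_k$ for $y>h_k(1/r_k)$.
\item The function $1/s-1/h_2(h_1(s))$ is strictly increasing where it is defined, and is negative near $0$. The same holds with $h_1$ and $h_2$ exchanged.
\item Let $0<T\le T_\infty$. For $0<s<\min(S_\infty,1/T)$ we have $\Psi_T'(s)=\partial_s\Phi(s,\min(T,h_2^{-1}(s)))$. This derivative is positive exactly on a nonempty interval $(0,s^*(T))$. Consequently
\begin{equation}\label{Cint}
C(S,T)=\int_0^S\Psi_T'(s)_+\,ds.
\end{equation}
The function $C$ is positive when $S,T>0$, vanishes when $ST=0$, and is bounded and uniformly continuous on $\{ST\le1-\delta\}$ for each $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h_k(s)=1/s-1/G_{\rho_k}(1/s)$. The Nevanlinna representation \cite[Section 3.1]{BBCF} gives $h_k(s)=\int s(1-sy)^{-1}d\hat\rho_k(y)$, where $\hat\rho_k$ is a positive measure of mass $v_k$ on the convex hull of $\supp(\rho_k)$. By the Cauchy--Schwarz inequality,
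\[
h_k'(s)=\int\frac{d\hat\rho_k(y)}{(1-sy)^2}\ge\frac{h_k(s)^2}{v_ks^2}.
\]
Also $h_k\le r_k$ by its definition, so part 1 follows. For $h=h_2\circ h_1$ we get $h'/h^2\ge1/(v_1v_2s^2)>1/s^2$, and $h(s)\sim v_1v_2s$ near $0$. This proves part 2.

The unique maximizer of $\Phi(s,\cdot)$ on $[0,T]$ is $\min(T,h_2^{-1}(s))$, and it is continuous in $s$. This gives the formula for $\Psi_T'$. The derivative is positive exactly when $h_1(s)<T$ and $h(s)<s$. By parts 1 and 2, these conditions define a nonempty initial interval. Since $\Psi_T(0)=0$, we obtain \eqref{Cint}. Its integrand is continuous in $T$ and at most $T/(1-ST)$, which gives the remaining claims.
\end{proof}

\begin{lemma}\label{det}
Let $\alpha,\gamma$ be uniformly bounded sequences of Hermitian matrices of size $N-o(N)$. Suppose that $\tr\alpha\to0$, $\tr\gamma\to0$ and $\limsup\tr\alpha^2\tr\gamma^2<1$. For every $\eps>0$ there is $\kappa>0$ such that, for large $N$,
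\[
\PP\big(|\det(I-\alpha U\gamma U^*)|>e^{\eps N}\big)\le e^{-\kappa N^2}.
\]
\end{lemma}

\begin{proof}
It suffices to consider subsequences along which $\mu_\alpha$ and $\mu_\gamma$ converge. Let $\mathbf a,\mathbf g$ be free self-adjoint elements with these limiting laws, in a von Neumann algebra with a faithful trace $\tau$. By \cite[Proposition 4.1]{HL}, the product of two free centered elements has spectral radius equal to the product of their $L^2$ norms. Here that product is less than $1$. The Fuglede--Kadison determinant of $1-\mathbf{ag}$ can therefore be computed from the logarithmic series:
\[
\tau(\log|1-\mathbf{ag}|)=-\operatorname{Re}\sum_{k\ge1}\tau((\mathbf{ag})^k)/k=0.
\]
Choose $\eta>0$ with $\tau(\log(|1-\mathbf{ag}|^2+\eta))<\eps$. The function $U\mapsto\tr\log(|I-\alpha U\gamma U^*|^2+\eta)$ is $O(N^{-1/2})$-Lipschitz in the Hilbert--Schmidt norm and is unchanged when $U$ is multiplied by a phase. Its mean is eventually less than $\eps$, by asymptotic freeness. By concentration on the special unitary group \cite[Theorem 4.4.27]{AGZ}, it exceeds $2\eps$ with probability at most $e^{-\kappa N^2}$.
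\end{proof}

Fix $L>0$. For $0<s<S_\infty$ put $\psi_T(s)=\min(L,\Psi_T'(s)_+)$ if $sT<1$, and $\psi_T(s)=L$ otherwise. By Lemma \ref{shape}, $\psi_T$ is nondecreasing in $T$, and $\psi_T(s)\le\partial_s\Phi(s,T)_+$ when $sT<1$.

The next lemma bounds the effect of eliminating one spike. Its proof removes zeros and poles from a Cauchy transform, as in the sum rules of Killip and Simon \cite{KS}. Sum rules were connected with large deviations in \cite{GNR}.

\begin{lemma}\label{onestep}
Let $T=T_N\in(0,T_\infty]$, take $b_1=b=1/T$ in \eqref{chain}, and let $\alpha$ be admissible and generic. Then
\[
\E e^{NW}\le e^{o(N)},\qquad\text{where } W=\int_0^{S_\infty}1_{H_1(s)>H_0(s)}\,\psi_T(s)\,ds.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\Sigma$ be the set of $s\in(0,(1-\eta)\min(S_\infty,b))$ at which $\partial_s\Phi(s,T)>0$ and the ratio \eqref{secular} is negative. It is a finite union of intervals. Fix a compact interval $J$ that contains $\supp(\rho_1)$ in its interior and has $\max J=(1+\eta/2)r_1$. For $y\in J$ put
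\[
f_\Sigma(y)=\exp\int_\Sigma\Big(\frac1{b-s}-\frac y{1-sy}\Big)ds.
\]
Since $\int\log f_\Sigma\,d\rho_1=\int_\Sigma\partial_s\Phi(s,T)\,ds$, Lemma \ref{index}(3) gives
\begin{equation}\label{Wbound}
W\le\int\log f_\Sigma\,d\rho_1+\eta LS_\infty.
\end{equation}

In the notation of \eqref{secular}, we claim that
\begin{equation}\label{mass}
\sum_{y_k\in J}\xi_kf_\Sigma(y_k)\le1.
\end{equation}
Let $g(w)=\sum\xi_k/(w-w_k)$, and let $\bigcup_r(p_r,q_r)$ be the image of $\Sigma$ in the coordinate $w$. On this set $w<0$, so $g>0$. Put $\tilde g(w)=g(w)\prod_r(w-p_r)/(w-q_r)$. In the upper half-plane, $\arg g$ is the Poisson integral of $-\pi1_{g<0}$. The argument of the product is the Poisson integral of $-\pi$ times the indicator of $\bigcup(p_r,q_r)$. These two sets are disjoint, so $\operatorname{Im}\tilde g\le0$. Since $\tilde g(w)\sim1/w$ at infinity, $\tilde g$ is the Cauchy transform of a probability measure. The identity
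\[
w_k-\frac1{s-b}=\frac{1-sy_k}{(1-by_k)(b-s)}
\]
shows that, for $y_k\in J$, this measure has mass $\xi_kf_\Sigma(y_k)$ at $w_k$. This proves \eqref{mass}.

The functions $\log f_\Sigma$ are bounded and Lipschitz on $J$, with constants that do not depend on $N$, $T$ or $\Sigma$. Given $\eps>0$, we can thus fix a finite family of positive continuous functions such that every $f_\Sigma$ satisfies $f\le f_\Sigma\le e^\eps f$ for some member $f$. For such a member, put $f_k=f(y_k)$ if $y_k\in J$ and $f_k=0$ otherwise. Write $\xi_k=E_k/\sum E_i$ with independent standard exponential variables $E_i$. Markov's inequality gives
\[
\PP\Big(\sum\xi_kf_k\le1\Big)\le\E\exp\Big(\sum_k\frac{(1-f_k)E_k}{1+\eps}\Big)=\prod_k\frac{1+\eps}{f_k+\eps}\le\exp\Big(-N\int\log f\,d\rho_1+\eps N+o(N)\Big).
\]
We sum over the family and use \eqref{Wbound} and \eqref{mass}. This gives $\E e^{NW}\le\exp(N(2\eps+\eta LS_\infty)+o(N))$, and $\eps,\eta$ are arbitrary.
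\end{proof}

\section{Proof of the Main Results}

By Proposition \ref{normal}, Theorem \ref{main} is a special case of the following statement.

\begin{theorem}\label{core}
The four assertions of Theorem \ref{main} hold for all admissible $\alpha,\beta$, with $\I(\alpha,\beta)$ in place of $D_N(x)$. In the fourth, $\alpha,\beta$ are replaced by $-\alpha,-\beta$ and $\rho_1,\rho_2$ by their reflections.
\end{theorem}

We begin with an upper bound that uses only the largest eigenvalue of $\beta$. In it we set $1/0=\infty$.

\begin{prop}\label{oneside}
Let $\alpha,\beta$ be admissible, let $1\le j=o(N)$, and fix $\delta>0$. Let $0\le S_1\le\dots\le S_j\le S_\infty$ and $0<T\le T_\infty$, all possibly depending on $N$. Suppose that $S_jT\le1-\delta$, that $\lambda_i(\alpha)\le1/S_i$ for $i\le j$, and that $\beta\le1/T$. Then
\[
\log\PP(\I(\alpha,\beta)\ge j)\le-N\sum_{i=1}^jC(S_i,T)+o(Nj).
\]
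\end{prop}

\begin{proof}
\textit{Step} 1. We first simplify the matrices. Fix $\eps>0$. Choose $\eta>0$ so that, on $\{ST\le1-\delta\}$, changing an argument of $C$ by at most $3\eta$ changes $C$ by at most $\eps$. It suffices to prove the bound up to an error $O(\eps Nj)$, so we may assume that $T>3\eta$.

Put $T'=T-\eta$ and $\hat s_i=\min(S_i,s^*(T'))$, so that $C(\hat s_i,T')=C(S_i,T')$. If $\hat s_i\le3\eta$, then $C(S_i,T)\le2\eps$. We replace the corresponding eigenvalues $\lambda_i(\alpha)$ by $0$ and reduce $j$ by their number, as Lemma \ref{index}(1) allows. We may thus assume that $\hat s_i>3\eta$ for all $i$. The points $s_i=\hat s_i-2\eta+\eta i/j$ then satisfy
\begin{equation}\label{si}
\eta<s_i\le S_i-\eta,\qquad s_{i+1}-s_i\ge\eta/j,\qquad\Psi_{T'}(s_i)=C(s_i,T')\ge C(S_i,T)-2\eps.
\end{equation}

Raise $\lambda_i(\alpha)$ to $1/s_i$ for $i\le j$. Raise the largest $N'=\lceil\sqrt{Nj}\rceil$ eigenvalues of $\beta$ to $1/T$. Fix a constant to the left of both supports, and raise all smaller eigenvalues of $\alpha$ and $\beta$ to it. The sequences are now admissible and uniformly bounded.

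In this proof, $b_1\le\dots\le b_n$ are the eigenvalues of $\beta$ in \textit{increasing} order. A further raise of the $\lambda_k(\alpha)$, $k>j$, by $o(1)$ makes $\alpha$ generic. For $0\le l\le l_*=n-N'$, let $y_l$ be the average of $b_{l+1},\dots,b_n$. Then
\[
y_0\to0,\qquad y_{l_*}=1/T,\qquad b_{l+1}\le y_l,\qquad0\le y_l-y_{l-1}=O(1/N').
\]

For $0\le i\le j$, let $\alpha^i$ be the diagonal matrix of size $n_i=n-j+i$ obtained by deleting the eigenvalues $1/s_{i+1},\dots,1/s_j$ from $\alpha$. Run the chain \eqref{chain} from $\alpha^i$, and let $p_i$ be the probability that $H_l(y_l)\ge i$ for some $l\le l_*$. When $i=j$, the matrix $\gamma_{l_*}(y_{l_*})$ is distributed as $U\beta U^*$. Hence $\PP(\I(\alpha,\beta)\ge j)\le p_j$.

We will show that for some $\kappa>0$, all large $N$ and all $1\le i\le j$,
\begin{equation}\label{recursion}
p_i\le e^{-N\Psi_{T'}(s_i)+2\eps N}p_{i-1}+e^{-\kappa N^2}.
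\end{equation}
The numbers $\Psi_{T'}(s_i)$ are nonnegative and bounded, and $Nj=o(N^2)$. So iterating \eqref{recursion} and using \eqref{si} proves the proposition.

\medskip
\textit{Step} 2. We detach one zero from the chain started at $\alpha^i$. Let $\tau$ be the first $l$ with $H_l(y_l)\ge i$. Since $y_0<s_i$, we have $\tau\ge1$. Suppose that $\tau\le l_*$. By Lemma \ref{markov}(2), $H_{l+1}\le H_l$ on $[y_l,\infty)$. Therefore, for each $l\le\tau$, there is a point $z_l$ at which $H_l$ jumps from $i-1$ to $i$, and
\[
z_0=s_i,\qquad y_l\le z_l\le z_{l+1}\quad(l<\tau),\qquad z_\tau<y_\tau.
\]
Since $H_{l+1}\ge H_l-1$, no zero of $P_l$ lies between $z_l$ and $z_{l+1}$.

Let $\tilde P_l$ be the constant multiple of $P_l(s)/(s-z_l)$ determined by $\tilde P_0(0)=1$ and $\tilde P_{l+1}(b_{l+1})=\tilde P_l(b_{l+1})$. Let $\tilde H_l=H_l-1_{(z_l,\infty)}$. Then $(\tilde P_0,\tilde H_0)$ is the initial state of the chain for $\alpha^{i-1}$. Moreover $\tilde H_{l+1}(b_{l+1})=\tilde H_l(b_{l+1})$ for $l<\tau$, and $\tilde H_\tau(y_\tau)\ge i-1$.

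Consider a step $l<\tau$, and write $b=b_{l+1}$ and $d=n_i-l$. The points $w=1/(z_l-b)$ and $w'=1/(z_{l+1}-b)$ satisfy $0<w'<w$, and they are neighbors in the interlacing pair $\mathbf w,\mathbf w'$. Deleting them leaves an interlacing pair $\tilde{\mathbf w},\tilde{\mathbf w}'$. We have
\[
\prod_k|w-\tilde w_k|=w^{d-1}\Big|\frac{\tilde P_l(z_l)}{\tilde P_l(b)}\Big|,\qquad
\prod_k|w'-\tilde w'_k|=(w')^{d-2}\Big|\frac{\tilde P_{l+1}(z_{l+1})}{\tilde P_{l+1}(b)}\Big|.
\]
The transition density therefore factors as
\begin{equation}\label{factor}
(d-1)!\frac{\Delta(\mathbf w')}{\Delta(\mathbf w)}=(d-2)!\frac{\Delta(\tilde{\mathbf w}')}{\Delta(\tilde{\mathbf w})}\cdot\frac{(d-1)(w')^{d-2}}{w^{d-1}}\cdot\frac{|\tilde P_{l+1}(z_{l+1})|}{|\tilde P_l(z_l)|}.
\end{equation}
The first factor is the transition density of the chain for $\alpha^{i-1}$. The second is a probability density for $w'\in(0,w)$. The third telescopes. The original path can be recovered from $(z_l,\tilde P_l)_{l\le\tau}$, so enlarging the domain of integration gives
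\begin{equation}\label{detach}
p_i\le\frac1{|\tilde P_0(s_i)|}\E\Big[1_{\tau\le l_*}\,1_{\tilde H_\tau(y_\tau)\ge i-1}\,|\tilde P_\tau(z_\tau)|\Big].
\end{equation}
On the right side, $(\tilde P_l,\tilde H_l)$ is the chain for $\alpha^{i-1}$. The chain $(z_l)$ is \textit{independent} of it, starts at $s_i$, and moves according to the second factor in \eqref{factor}. It is stopped at the first time $\tau$ with $z_\tau<y_\tau$. It is increasing, so $z_\tau\in[y_{\tau-1},y_\tau]$.

\medskip
\textit{Step} 3. We estimate the terms of \eqref{detach}, uniformly in $i$. First,
\[
|\tilde P_0(s_i)|=\prod_{k<i}\frac{s_i-s_k}{s_k}\prod_{k>j}(1-s_i\lambda_k(\alpha)).
\]
By \eqref{si}, the first product is at least $(i-1)!\,(\eta/jS_\infty)^{i-1}\ge e^{-O(j)}$. The factors of the second product are bounded above and away from zero. Hence
\begin{equation}\label{e1}
|\tilde P_0(s_i)|\ge e^{N\ell_1(s_i)-o(N)}.
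\end{equation}

Second, let $z\in[y_{l-1},y_l]$. The eigenvalues of $\gamma_l(z)$ are $b_1,\dots,b_l,z,\dots,z$. Replacing $b_{l+1},\dots,b_n$ by their average preserves the mean and does not increase the second moment. Therefore $\tr\gamma_l(z)=o(1)$ and $\tr\gamma_l(z)^2\le v_2+o(1)$, uniformly in $l$ and $z$. By Lemma \ref{det}, $|\tilde P_l(z)|\le e^{\eps N}$ except with probability $e^{-\kappa'N^2}$, for some $\kappa'>0$. In all cases $|\tilde P_l(z)|\le e^{O(N)}$. Conditioning on the chain $(z_l)$, we see that the expectation in \eqref{detach} is at most
\begin{equation}\label{e2}
e^{\eps N}\,\PP(\tau\le l_*)\,p_{i-1}+e^{O(N)-\kappa'N^2}.
\end{equation}

Third, choose $t\in[0,T']$ with $\Phi(s_i,t)=\Psi_{T'}(s_i)$. We have $z_{l+1}=b+(z_l-b)/\zeta$, where $\zeta=w'/w$ has density $(d-1)\zeta^{d-2}$ on $(0,1)$. Thus
\[
\E\big[(1-tz_{l+1})_+^{d-2}\,\big|\,z_l\big]=(d-1)\int_0^1\big((1-tb)\zeta-t(z_l-b)\big)_+^{d-2}d\zeta=\frac{(1-tz_l)_+^{d-1}}{1-tb}.
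\]
It follows that $Z_l=(1-tz_l)_+^{n_i-l-1}\prod_{k\le l}(1-tb_k)$, stopped at $\min(\tau,l_*)$, is a nonnegative martingale. On $\{\tau\le l_*\}$, the inequality of arithmetic and geometric means gives
\[
Z_\tau\ge(1-ty_\tau)^{n_i-n-1}\prod_{k\le n}(1-tb_k)=e^{N\ell_2(t)+o(N)}.
\]
Hence $\PP(\tau\le l_*)\le\exp(N\log(1-s_it)-N\ell_2(t)+o(N))$. With \eqref{detach}, \eqref{e1} and \eqref{e2}, this proves \eqref{recursion}.
\end{proof}

We now prepare the lower bound. A \textit{state} is a pair $(S,T)\in(0,S_\infty]\times(0,T_\infty]$ with $ST<1$. It represents a spike $1/S$ of $\alpha$ together with a spike $1/T$ of $\beta$. Put $\sigma(S,T)=\min(S,h_1^{-1}(T))$.

A \textit{move of the first kind} chooses $s'$ with $0\le s'\le\min(\sigma(S,T),h_2(T))$. It replaces the state by $(s',T_\infty)$ if $s'>0$, and deletes it if $s'=0$. Its \textit{cost} is
\[
\int_{s'}^{\sigma(S,T)}\partial_s\Phi(s,T)\,ds\ge0.
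\]
The new pair is again a state. Indeed, $s'T_\infty\le ST<1$ if $T=T_\infty$, and $s'\le h_2(T)<r_2$ otherwise. Moves of the second kind are defined by exchanging the roles of the two coordinates.

\begin{lemma}\label{strategy}
For every $\eps>0$, a state $(S,T)$ can be deleted by finitely many moves of total cost at most $C(S,T)+\eps$.
\end{lemma}

\begin{proof}
Suppose first that $h_2(T)<\sigma=\sigma(S,T)$. Put $t_0=T$, $s_k=h_2(t_{k-1})$ and $t_k=h_1(s_k)$. Since $t_1<h_1(\sigma)\le t_0$, both sequences decrease strictly. They tend to $0$ by Lemma \ref{shape}(2). Make the moves
\[
(S,T)\to(s_1,T_\infty)\to(S_\infty,t_1)\to(s_2,T_\infty)\to\cdots\to(S_\infty,t_k),
\]
and then delete the state by a move of the first kind. The costs are
\[
\Phi(\sigma,t_0)-\Phi(s_1,t_0),\quad\Phi(s_1,t_0)-\Phi(s_1,t_1),\quad\Phi(s_1,t_1)-\Phi(s_2,t_1),\quad\dots.
\]
Here $\ell_2(t_0)$ is finite because $t_0$ maximizes $\Phi(s_1,\cdot)$. The total is $\Phi(\sigma,T)-\Phi(0,t_k)$, which tends to $\Phi(\sigma,T)$. We call this procedure descent. It has a mirror image that starts with a move of the second kind.

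In general, let $(\bar s,\bar t)$ maximize $\Phi$ on $[0,S]\times[0,T]$. Both coordinates are positive, and \eqref{dPhi} gives $\bar s=\min(S,h_1^{-1}(\bar t))$ and $\bar t=\min(T,h_2^{-1}(\bar s))$. If $h_2(\bar t)<\bar s$, then $\bar t=T$ and descent applies. If $h_1(\bar s)<\bar t$, its mirror image applies.

There remains the case $h_1(\bar s)=\bar t$, $h_2(\bar t)=\bar s$. Lemma \ref{shape}(2) then gives
\begin{equation}\label{above}
h_1^{-1}(t)<h_2(t)\quad(\bar t<t\le T_\infty),\qquad h_2^{-1}(s)<h_1(s)\quad(\bar s<s\le S_\infty).
\end{equation}
Now put $s_1=\sigma(S,T)$, $t_k=h_2^{-1}(s_k)$ and $s_{k+1}=h_1^{-1}(t_k)$. These sequences are bounded below by $\bar s$ and $\bar t$. By \eqref{above}, they are nonincreasing, they are bounded above by $S$ and $T$, and they converge to $\bar s$ and $\bar t$. The moves $(S,T)\to(s_1,T_\infty)\to(S_\infty,t_1)\to\cdots$ are allowed by \eqref{above}, and they cost nothing.

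For large $k$, move from $(S_\infty,t_k)$ to $(s',T_\infty)$ with $s'$ slightly less than $\bar s$. This costs at most $(s_{k+1}-s')T/(1-ST)$, which we can make less than $\eps/2$. By Lemma \ref{shape}(2), $h_1(s')<h_2^{-1}(s')$. The mirror image of descent now deletes the state at a cost of at most $\Phi(s',h_2^{-1}(s'))+\eps/2\le C(S,T)+\eps/2$.
\end{proof}

Consider a fixed finite family of states $(S_g,T_g)$ with integer multiplicities $m_g=m_g(N)=o(N)$. We say that admissible sequences $\alpha,\beta$ \textit{carry} the family if they are uniformly bounded below and, for each $s\in(0,S_\infty)$, each $t\in(0,T_\infty)$ and all large $N$,
\[
\ind(\alpha,s)\ge\sum_{S_g<s}m_g,\qquad\ind(\beta,t)\ge\sum_{T_g<t}m_g.
\]

\begin{prop}\label{move}
Suppose that $\alpha,\beta$ carry a family. Apply a move of cost $\kappa$ to one of its states, of multiplicity $m$. Let $m'=m$ if the state is deleted, and $m'=0$ otherwise. For every $\eps>0$ and all integers $q=q_N$, there are $\alpha',\beta'$ carrying the new family such that, for large $N$,
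\[
\PP(\I(\alpha,\beta)\ge q)\ge e^{-Nm(\kappa+\eps)}\,\PP(\I(\alpha',\beta')\ge q-m').
\]
\end{prop}

\begin{proof}
By symmetry we consider a move of the first kind, applied to $(S,T)$. We may assume that $m\ge1$ and $s'<S$, since otherwise $\alpha'=\alpha$ and $\beta'=\beta$ will do.

By lowering eigenvalues, we can arrange that for each $g$ the matrix $\alpha$ has $m_g$ designated eigenvalues with a common value tending to $1/S_g$, and that all its other eigenvalues lie in a fixed interval $[-\Lambda,r_1]$. This is possible also when $S_g=S_\infty$, because every neighborhood of $r_1$ contains a positive proportion of the eigenvalues. We do the same for $\beta$. Let $b=b_N\to1/T$ be the designated eigenvalue of $\beta$ that belongs to our state. The corresponding $m$ eigenvectors of $U\beta U^*$ span a uniformly distributed subspace $E$. We realize $E$ as the range of an $n\times m$ matrix $V$ with independent standard complex Gaussian entries.

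We now choose a tilt. If $s'=0$, we replace it by a number in $(-1/\Lambda,0)$ close to $0$, which changes the cost arbitrarily little. If $\sigma(S,T)<S$, let $\sigma=\sigma(S,T)$. Otherwise choose $\sigma\in(s',S)$ close to $S$. Put
\[
e(y)=\frac{T-y}{1-s'y},\qquad\theta=\frac{\sigma-s'}{1-\sigma T},\qquad f(y)=\frac1{1+\theta e(y)}=\frac{(1-\sigma T)(1-s'y)}{(1-s'T)(1-\sigma y)}.
\]
The integral $\int ef\,d\rho_1$ has the sign of $T-h_1(\sigma)\ge0$, while $e(1/S)<0$. So there is $p\ge0$ such that the measure $\pi=f\rho_1+p\delta_{1/S}$ satisfies $\int e\,d\pi=0$. Using $f-1=-\theta ef$, we find
\begin{equation}\label{KL}
\int(f-1-\log f)\,d\rho_1+p=\int_{s'}^\sigma\partial_s\Phi(s,T)\,ds+\frac p{f(1/S)}.
\end{equation}
If $\sigma(S,T)<S$, then $p=0$. Otherwise $p$ stays bounded and $f(1/S)\to\infty$ as $\sigma\uparrow S$. We can therefore make \eqref{KL} less than $\kappa+\eps/2$.

Let $F$ equal the identity on the designated eigenvectors of $\alpha$, and $f(\alpha)$ on the others. Let $Q$ be an isometry of $\C^m$ onto the span of the designated eigenvectors of $\alpha$ that belong to our state. Let $\tilde\PP$ be the law of $F^{1/2}V+\sqrt{np}\,Q$. By \eqref{KL}, its relative entropy with respect to the law of $V$ is at most $Nm(\kappa+\eps/2+o(1))$.

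If $Y$ is Hermitian with bounded norm, then $\|n^{-1}V^*YV-\tr Y\|\to0$ in probability. This follows from Bernstein's inequality and a net of $e^{O(m)}$ unit vectors, because $m=o(n)$. Also $n^{-1/2}\|Q^*V\|\to0$ in probability. Hence, for each $s\in(-1/\Lambda,S_\infty)$ different from all the $S_g$,
\begin{equation}\label{iso}
\big\|n^{-1}V^*(1/b-\alpha)(I-s\alpha)^{-1}V-r(s)\big\|\to0\quad\text{in $\tilde\PP$-probability},\qquad r(s)=\int\frac{T-y}{1-sy}\,d\pi(y).
\end{equation}
On $(-1/\Lambda,S)$, the derivative of $(1-sT)r(s)$ is $-\int(T-y)^2(1-sy)^{-2}d\pi<0$. So $r>0$ on $(-1/\Lambda,s')$ and $r<0$ on $(s',S)$. If $1/T<s<S_\infty$, then the integrand is positive on $\supp(\pi)$, so again $r(s)>0$.

By a diagonal argument there are events $\Omega_N$, with $\tilde\PP(\Omega_N)\to1$, on which the convergence in \eqref{iso} is uniform for each rational $s$ as above. Let $\Pi$ project onto $E$, and put $H(s)=\ind(\alpha,s)$ and $\hat H(s)=\ind(\alpha,s+(b-s)\Pi)$. Lemma \ref{index}(3) shows that for all but finitely many rational $s$, on $\Omega_N$ and for large $N$,
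\[
\hat H(s)=H(s)\ \text{ on }(-1/\Lambda,s'),\qquad \hat H(s)=H(s)+m\ \text{ on }(s',S),\qquad \hat H(s)\ge H(s)\ \text{ on }(S,S_\infty).
\]
Since $r(0)\ne0$, Lemma \ref{index}(2) applies on $\Omega_N$. It gives a matrix $\alpha'$ on $E^\perp$ with $\ind(\alpha',s)=\hat H(s)-m'$. Let $\beta'$ be $\beta$ with the $m$ eigenvalues removed. Given $V$, the index has the law of $m'+\I(\alpha',\beta')$.

For any choice of $V\in\Omega_N$, the sequence $\alpha'$ is admissible, because $|\hat H-H|\le m$. It is bounded below, because $\hat H(s)=m'$ at some fixed $s<0$. The relations above then show that $\alpha',\beta'$ carry the new family. We choose $V\in\Omega_N$ at which the conditional probability that the index is at least $q$ does not exceed its $\PP$-average over $\Omega_N$. Finally, the entropy inequality gives, for large $N$,
\[
-\log\PP(\Omega_N)\le\frac{Nm(\kappa+\eps/2+o(1))+\log2}{\tilde\PP(\Omega_N)}\le Nm(\kappa+\eps).\qedhere
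\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Lemma \ref{index}(1) gives $\I(\alpha,\beta)\le\ind(a_i,b_{j+1-i})+(i-1)+(j-i)$. This proves the first assertion. For the others, put $S_i=1/a_i$ and $T_i=1/b_i$, and fix $\delta>0$ with $S_iT_{j+1-i}\le1-\delta$ for all $i\le j$ and large $N$.

\medskip
\textit{Step} 1. We prove the upper bound. Take $L=T_\infty/\delta$ in the definition of $\psi_T$. By \eqref{Cint}, $C(S,T)=\int_0^S\psi_T$ whenever $ST\le1-\delta$. Raise $\lambda_l(\beta)$ to $b_l$ for $l\le j$, and raise the eigenvalues of $\alpha$ by $o(1)$ to make $\alpha$ generic. Run the chain \eqref{chain} for $j$ steps with $b_1,\dots,b_j$. Since $|H_l-H_0|\le j$, the matrices $\alpha_{(l)}$ are admissible, uniformly in $l\le j$ and in the outcome.

We claim that
\begin{equation}\label{cond}
\PP(\I(\alpha,\beta)\ge j\mid u_1,\dots,u_j)\le e^{-NY+o(Nj)},\qquad Y=\int_0^{S_\infty}(j-H_j(s))_+\,\psi_{T_j}(s)\,ds.
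\end{equation}
The left side is $\PP(\I(\alpha_{(j)},\beta')\ge j')$, where $\beta'\le1/T_j$ has the remaining eigenvalues of $\beta$, and $j'=j-H_j(0)\in[0,j]$. If $j'=0$, then $Y=0$. Otherwise let $S_i'=1/\max(\lambda_i(\alpha_{(j)}),r_1)$, so that $Y=\sum_{i\le j'}\int_0^{S_i'}\psi_{T_j}$. If $S'_{j'}T_j\ge1$, then $\ind(\alpha_{(j)},1/T_j)<j'$ and the probability is zero. If not, we apply Proposition \ref{oneside} to the numbers $(1-\eta)S_i'$. Since
\[
C((1-\eta)S_i',T_j)\ge\int_0^{S_i'}\psi_{T_j}-\eta LS_\infty
\]
and $\eta>0$ is arbitrary, we obtain \eqref{cond}.

Let $W_l=\int_0^{S_\infty}1_{H_l(s)>H_{l-1}(s)}\psi_{T_l}(s)\,ds$. Fix $s\in(0,S_\infty)$. The number of steps at which $H_l(s)$ increases, plus $(j-H_j(s))_+$, is at least $j-H_0(s)$. Because $0\le\psi_{T_1}\le\dots\le\psi_{T_j}$, it follows that
\[
\sum_{l=1}^j1_{H_l(s)>H_{l-1}(s)}\psi_{T_l}(s)+(j-H_j(s))_+\psi_{T_j}(s)\ge\sum_{l\le j-H_0(s)}\psi_{T_l}(s).
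\]
The condition $l\le j-H_0(s)$ is equivalent to $s\le S_{j+1-l}$. Integrating in $s$ gives
\[
\sum_{l=1}^jW_l+Y\ge\sum_{l=1}^jC(S_{j+1-l},T_l).
\]
Lemma \ref{onestep}, applied conditionally at each step, gives $\E\exp(N\sum W_l)\le e^{o(Nj)}$. Taking expectations in \eqref{cond} now proves \eqref{rate}.

We record a consequence. If admissible $\alpha,\beta$ are uniformly bounded above, we can raise their largest eigenvalues to a large constant and take $j=1$. This gives $\kappa>0$ such that, for large $N$,
\begin{equation}\label{typical}
\PP(\I(\alpha,\beta)\ge1)\le e^{-\kappa N}.
\end{equation}

\medskip
\textit{Step} 2. The matrices $-M(\alpha,\beta)$ and $M(-\alpha,-\beta)$ are unitarily equivalent. Hence, for every $t>0$,
\[
\{\I(-\alpha,-\beta)\ge j\}\subseteq\{\I(\alpha,\beta)\le-j\}\subseteq\{\I(t-\alpha,t-\beta)\ge j\}.
\]
We let $t=t_N$ tend to $0$ quickly and use the uniform continuity of $C$. This reduces the fourth assertion to the first three. With \eqref{typical}, it also shows that $\PP(\I(\alpha,\beta)\ge0)\to1$ whenever admissible $\alpha,\beta$ are uniformly bounded below.

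\medskip
\textit{Step} 3. We prove the lower bound. Fix $\eps>0$ and take $\Lambda>0$. Round each pair $(S_i,T_{j+1-i})$ upward to a fixed finite set of states, so fine that $C$ increases by at most $\eps$. Choose $\eta>0$ such that $(\eta,T_\infty)$ and $(S_\infty,\eta)$ are states at which $C\le\eps$.

Let $k_1$ and $k_2$ be the numbers of eigenvalues of $\alpha$ and $\beta$ below $-\Lambda$. Replace these eigenvalues by $1/\eta$, and call the new matrices $\hat\alpha,\hat\beta$. With $q=j+k_1+k_2=O(j)$, Lemma \ref{index}(1) gives
\[
\PP(\I(\alpha,\beta)\ge j)\ge\PP(\I(\hat\alpha,\hat\beta)\ge q).
\]
The sequences $\hat\alpha,\hat\beta$ carry the family made of the $j$ rounded pairs, $k_1$ copies of $(\eta,T_\infty)$ and $k_2$ copies of $(S_\infty,\eta)$. Its total multiplicity is $q$.

By Lemma \ref{strategy}, we can delete all its states by a list of moves that does not depend on $N$. We apply Proposition \ref{move} to each move, with errors that add up to at most $\eps$. This produces admissible $\alpha',\beta'$, bounded below, such that
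\[
\PP(\I(\hat\alpha,\hat\beta)\ge q)\ge\exp\Big(-N\sum_{i=1}^jC(S_i,T_{j+1-i})-3\eps Nq\Big)\,\PP(\I(\alpha',\beta')\ge0).
\]
The last probability tends to $1$ by Step 2. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{meso}]
Take $j=\lceil yk\rceil$. The functions $a(u)$ and $b(u)$ are nonincreasing and right continuous. If $i/k\to u$, then $\liminf a_i\ge a(u)$, and $a_i\to a(u)$ when $u>0$ is a continuity point. The same holds for $b$. This gives the hypothesis of part 2 of Theorem \ref{main}. That of part 3 holds because there are at most $2k$ spikes. The result follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lln}]
Choose $x-\eps<x''<x'<x$ such that $x'$ is regular and $G\ne0$ on $[x'',x']$. Form $\alpha_N,\beta_N$ at $x'$. The eigenvalues of $A_N$ in $\omega_1((x'',x'))$ and those of $B_N$ in $\omega_2((x'',x'))$ number $n_N(x'')-n_N(x')=o(N)$ in total. Replace their images in $\alpha_N,\beta_N$ by $0$. The resulting sequences are admissible and uniformly bounded above.

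By Lemma \ref{index}(1) and \eqref{typical}, $D_N(x')\le n_N(x'')-n_N(x')$ except with exponentially small probability. On this event, at most $n_N(x'')\le n_N(x-\eps)$ eigenvalues exceed $x$. The other inequality follows in the same way, using Step 2.
\end{proof}

\section{Multiplicative Cases}

Theorem \ref{core} does not refer to a particular model, so we only need analogues of Proposition \ref{normal}. Let $A_N,B_N$ be deterministic with $\mu_{A_N}\to\mu$ and $\mu_{B_N}\to\nu$, where neither limit is a point mass. Put $K=\supp(\mu\boxtimes\nu)$. We consider two settings.
\begin{enumerate}[\indent $-$]
\item \textit{The nonnegative model.} Here $A_N,B_N\ge0$, the measures $\mu,\nu$ have compact support, $X_N=A_N^{1/2}U_NB_NU_N^*A_N^{1/2}$, and $x\in(0,\infty)\setminus K$.
\item \textit{The unitary model.} Here $A_N,B_N$ are unitary, $\mu,\nu$ have nonzero first moments, $X_N=A_NU_NB_NU_N^*$, and $x\in\T\setminus K$.
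\end{enumerate}
Define $\eta_\mu$ by $(1-\eta_\mu(z))^{-1}=\int(1-zy)^{-1}d\mu(y)$. The subordination functions satisfy
\begin{equation}\label{msub}
\eta_{\mu\boxtimes\nu}(z)=\eta_\mu(\omega_1(z))=\eta_\nu(\omega_2(z))=\omega_1(z)\omega_2(z)/z.
\end{equation}
By \cite[Lemmas 3.2 and 3.3]{BBCF}, they continue meromorphically to $z=1/x$. Their values $\omega_k=\omega_k(1/x)$ lie in $\R\cup\{\infty\}$ in the first setting and in $\T$ in the second. When they are finite, $1/\omega_1\notin\supp(\mu)$ and $1/\omega_2\notin\supp(\nu)$.

We call $x$ regular if $\omega_1,\omega_2$ are finite and nonzero and all the matrices $I-\omega_1A_N$ and $I-\omega_2B_N$ are invertible. This excludes countably many points. For regular $x$, put
\[
\eta=x\omega_1\omega_2\notin\{0,1\},\qquad\chi_k(y)=\frac{\omega_ky-\eta}{1-\omega_ky}.
\]
In the nonnegative model, let $\epsilon$ be the sign of $1-\eta$ and set
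\[
\phi_1=\frac{\epsilon\chi_1}{x\omega_1},\qquad\phi_2=\frac{\epsilon\chi_2}{\omega_2},\qquad\Gamma=\begin{bmatrix}1/(x\omega_1)&1\\1&1/\omega_2\end{bmatrix},
\]
\[
D_N(x)=n_+(X_N-x)-n_+(A_N-1/\omega_1)-n_+(B_N-1/\omega_2)+Nn_-(\Gamma).
\]
In the unitary model, write $\eta=e^{i\vartheta}$ with $0<\vartheta<2\pi$. Let $\Theta(W)$ be the sum of the arguments, taken in $(0,2\pi]$, of the eigenvalues of a unitary matrix $W$. Set
\[
\phi_k=-e^{-i\vartheta/2}\chi_k,\qquad D_N(x)=\frac{\Theta(\omega_1A_N)+\Theta(\omega_2B_N)-\Theta(X_N/x)-N\vartheta}{2\pi}.
\]
Taking determinants shows that this is an integer. It increases by one whenever an eigenvalue of $X_N$ passes $x$ counterclockwise.

\begin{theorem}\label{mult}
In both multiplicative models, Theorem \ref{main} holds at every regular $x$, with these definitions of $\phi_1,\phi_2$ and $D_N(x)$.
\end{theorem}

\begin{proof}
We check the conclusions of Proposition \ref{normal}. Write $A=A_N$, $B=U_NB_NU_N^*$, $\alpha=\phi_1(A)$ and $\beta=\phi_2(B)$.

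\medskip
\textit{Step} 1. The functions $\phi_k$ are real valued. In the unitary model this is because, for $\omega_ky=e^{iu}$ with $0<u<2\pi$,
\begin{equation}\label{cot}
\phi_k(y)=\cos(\vartheta/2)-\sin(\vartheta/2)\cot(u/2).
\end{equation}
Since $\chi_k=(1-\eta)/(1-\omega_ky)-1$, the means vanish by \eqref{msub}. Also $\int\chi_1^2\,d\mu=\eta\kappa_1$, where $\kappa_1=\omega_1\eta_\mu'(\omega_1)/\eta-1$, and similarly for $\nu$ and $\kappa_2$. In both models it follows that $v_1v_2=\kappa_1\kappa_2$.

Let $d_k$ be the value of $z\omega_k'(z)/\omega_k(z)$ at $1/x$. Logarithmic differentiation of \eqref{msub} gives $\kappa_1d_1=d_2-1$ and $\kappa_2d_2=d_1-1$. Hence
\[
1-v_1v_2=\frac{1+\kappa_2}{d_1}=\frac{\eta_\nu'(\omega_2)}{\omega_1'(1/x)}.
\]
In the nonnegative model, the last two derivatives are positive because $\eta_\nu$ and $\omega_1$ preserve the upper half-plane. In the unitary model, $1+\kappa_2$ and $d_1$ are positive because these maps preserve the unit disk. Thus $0<v_1v_2<1$.

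\medskip
\textit{Step} 2. We identify the index in the nonnegative model. In the matrix
\[
\begin{bmatrix}0&I&A^{1/2}\\I&B&0\\A^{1/2}&0&-x\end{bmatrix},
\]
the Schur complement of the last block is $M(A/x,B)$, and that of $M(0,B)$ is $X_N-x$. Hence $n_+(X_N-x)=\ind(A/x,B)$.

Write $M(A/x,B)=Z+\Gamma\otimes I$, where $Z=x^{-1}(A-1/\omega_1)\oplus(B-1/\omega_2)$. The two Schur complements in $M(Z,-\Gamma^{-1}\otimes I)$ are $M(A/x,B)$ and $-\Gamma^{-1}\otimes I-Z^{-1}$. With $J=x\omega_1I\oplus\omega_2I$, the second equals $(1-\eta)^{-1}JM(\epsilon\alpha,\epsilon\beta)J$, which is congruent to $M(\alpha,\beta)$. Comparing inertias gives $D_N(x)=\ind(\alpha,\beta)$.

\medskip
\textit{Step} 3. In the unitary model, expanding the product gives
\[
(I-\omega_1A)(I-\alpha\beta)(I-\omega_2B)=(1-\eta)(I-AB/x).
\]
So $M(\alpha,\beta)$ and $AB-x$ have kernels of the same dimension. For $t\le0$, let $A(t)=\phi_1^{-1}(\alpha+t)$ and $B(t)=\phi_2^{-1}(\beta+t)$. By \eqref{cot}, the matrices $-iA(t)^{-1}A'(t)$ and $-iB(t)^{-1}B'(t)$ are positive definite. The same is then true for the product $A(t)B(t)$, so its eigenvalues move strictly counterclockwise.

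Along this path, $D_N(x)$ and $\ind(\alpha+t,\beta+t)$ are therefore left continuous step functions with the same jumps. As $t\to-\infty$, the arguments of the eigenvalues of $\omega_1A(t)$ and $\omega_2B(t)$ tend to $0$, and those of $A(t)B(t)/x$ tend to $2\pi-\vartheta$. Both step functions thus equal $-N$ for very negative $t$, and so they agree at $t=0$.
\end{proof}

\section{Example and Further Work}

\begin{example}
We return to the limiting measures used in the simulations of \cite{Tho}. Let $N$ be even and let $A_N=3I_{N/2}\oplus(-3I_{N/2})$. Let $B_N$ be uniformly bounded below, with $\mu_{B_N}$ converging to the semicircle law $\nu$ on $[-2,2]$. Write $\tau_i=\lambda_i(B_N)$.

The point $x=0$ lies in an interior gap. By symmetry $G(0)=0$ and each $\omega_k(0)$ is $0$ or $\infty$. Since $0\in\supp(\nu)$, we have $\omega_1=0$ and $\omega_2=\infty$. Thus
\[
n_N(0)=N/2,\qquad\rho_1=\tfrac12(\delta_{-1/3}+\delta_{1/3}),\qquad\rho_2=\nu.
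\]
Here $h_1(s)=s/9$ and $h_2(t)=G_\nu(1/t)\le2t$. For $\tau>3$, the maximum of $\Phi$ on $[0,3]\times[0,1/\tau]$ is therefore attained at $(9/\tau,1/\tau)$. If $1\le j=o(N)$ and $\liminf\tau_j>3$, then Theorem \ref{main} gives
\[
\log\PP\Big(n_+(X_N)\ge\frac N2+j\Big)=-N\sum_{i=1}^j\left[\int\log\Big(1-\frac y{\tau_i}\Big)d\nu(y)-\frac12\log\Big(1-\frac9{\tau_i^2}\Big)\right]+o(Nj).
\]
If $\tau_j<3$, the event is impossible. For the spikes $\tau_i=2+10/i$ of \cite{Tho}, the formula applies to $j\le9$.
\end{example}

We leave the following questions open.
\begin{enumerate}
\item Does Theorem \ref{main} hold for Haar orthogonal matrices, with half the rate? The factorization \eqref{factor} is specific to the complex case.
\item What is the joint rate for the counts at several points? The chain \eqref{chain} depends on $x$, so our argument treats one point at a time.
\item What is the rate when many more than $j$ outliers are predicted in every neighborhood of $x$? In that case we have proved only the upper bound.
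\end{enumerate}

\end{document}
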